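\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\reals}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{AdaSub Revisited: A Short Convergence Proof\\ and the Hypothesis It Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of da Mata and Andersen for AdaSub, a stochastic subspace Newton method. The theorem cannot be proved at full strength, because it is false as stated: on a two-dimensional quadratic that meets all of its assumptions, the expected error grows exponentially for every step size. We give a short proof of the claimed bound, with the same rate and step sizes and without its noise term, under either of two extra hypotheses. The first is the independence that the original proof uses tacitly. The second involves no independence and asks that the growth constant be at most $1+2/\kappa$, where $\kappa$ is the condition number. This is optimal up to a constant, since the bound can fail at $1+40/\kappa$. With no extra hypothesis, the claimed bound holds once a variance term is added.
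\end{abstract}

\section{Introduction}
Stochastic second-order methods multiply a noisy gradient by a matrix that carries curvature information. If this matrix is independent of the gradient and has suitably bounded eigenvalues, the analysis is close to that of stochastic gradient descent (SGD) \cite{BCN,Meng}. If the matrix is built from the very gradient that it multiplies, the average step may point uphill.

AdaSub \cite{AdaSub} is of the second kind, as it takes a Newton step in a subspace chosen to contain the current stochastic gradient. For a $\mu$-strongly convex, $L$-smooth function $f$ with minimizer $w^\star$, write $\kappa=L/\mu$ and $\Delta_k=f(w_k)-f(w^\star)$. Theorem~1 of \cite{AdaSub} asserts that, under Assumptions~\ref{a-f}--\ref{a-growth} below, each step size $\eta\in(0,\kappa^{-3}\xi^{-1}]$ gives
\begin{equation}\label{e-claim}
\E[\Delta_k]\le\Big(1-\frac{\eta}{\kappa}\Big)^k\Delta_0+\frac{\kappa^2\eta}{2\mu}\sigma^2,
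\end{equation}
where $\xi$ is a growth constant and $\sigma^2$ is the gradient noise at $w^\star$. This assertion is false, so we necessarily fall short of proving it as stated. We know of no earlier correction.

Our approach builds on the standard descent argument for SGD under a growth condition \cite{SchmidtLeRoux,BCN,VBS}. The closest result is its preconditioned form in \cite[Thm.~4]{Meng}, and we claim no novelty for the independent case. For the dependent case, we adapt to matrices a polarization argument used for scalar step sizes in \cite[Thm.~3]{Painless}. The harm caused by such dependence has been shown for AdaGrad \cite{LiOrabona}, Polyak step sizes \cite{Orvieto}, GaLore \cite{He}, and Fira \cite{PreFira}. The two remedies that we mention, delay \cite{LiOrabona,PreFira} and larger batches \cite{He}, also come from these works. Our contributions are:
\begin{enumerate}
\item We prove \eqref{e-claim}, without its last term, in a few lines if the preconditioner is independent of the gradient or if $\xi\le1+2/\kappa$ (Theorem~\ref{t-main}).
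\item We prove \eqref{e-claim} with an added variance term when neither condition is assumed (Theorem~\ref{t-noise}).
\item We disprove the original statement, and we show that neither the restriction on $\xi$ nor the added term can be dropped (\S\ref{s-examples}).
\end{enumerate}

\section{Subspace Steps as Preconditioned Gradient Steps}
Let $g_k$ and $H_k$ be a stochastic gradient and a stochastic Hessian at $w_k\in\reals^n$. From a fixed point $w_0$, AdaSub iterates
\begin{equation}\label{e-adasub}
\begin{aligned}
w_{k+1}&=w_k-\eta\,V_kM_k^{-1}V_k^Tg_k,\\
M_k&=V_k^TH_kV_k+\alpha_kI,
\end{aligned}
\end{equation}
where $V_k^TV_k=I$ and $g_k\in\Range(V_k)$. In \cite[Alg.~1]{AdaSub}, the columns of $V_k$ span the $m$ most recent gradients.

Suppose that $\mu I\preceq H_k\preceq LI$. Like the proof in \cite{AdaSub}, we take $\alpha_k=0$, so that $\mu I\preceq M_k\preceq LI$. This is the value returned by the rule $\alpha_k=\max(0,\rho-\lambda_{\min}(V_k^TH_kV_k))$ of \cite{AdaSub} when $\rho\le\mu$. When $\rho>\mu$, the rule gives $0\le\alpha_k\le\rho-\mu$, and our theorems apply with $L+\rho-\mu$ in place of $L$.

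\subsection{Full-Rank Completion}
Define
\begin{equation}\label{e-B}
B_k=V_kM_k^{-1}V_k^T+L^{-1}(I-V_kV_k^T).
\end{equation}
A similar completion appears in \cite[\S II]{AdaSub}. The two terms act on complementary orthogonal subspaces, and the second one annihilates $g_k$. Thus \eqref{e-adasub} has the form
\begin{equation}\label{e-iter}
w_{k+1}=w_k-\eta B_kg_k,\qquad L^{-1}I\preceq B_k\preceq\mu^{-1}I.
\end{equation}
Our proofs use nothing else about the method.

\subsection{Block-Diagonal and Delayed Variants}\label{s-variants}
The diagonal blocks of $H_k$ inherit its eigenvalue bounds. Applying \eqref{e-B} block by block therefore puts the layerwise method of \cite[Alg.~1]{AdaSub} in the form \eqref{e-iter} too.

We will also refer to a \emph{delayed} variant. It builds $V_k$ from $g_{k-1},\dots,g_{k-m}$ only, with $V_0$ fixed, and then uses \eqref{e-B} and \eqref{e-iter}. It still needs $m$ Hessian-vector products per step. If $L$ is unknown, $\lambda_{\max}(M_k)$ can replace it in \eqref{e-B}.

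\section{Analysis}
Let $f\colon\reals^n\to\reals$ be twice continuously differentiable. We write $a_k=\nabla f(w_k)$ and $\E_k=\E[\,\cdot\mid w_k]$, and $\|\cdot\|$ is the Euclidean norm. The hypotheses of \cite{AdaSub} are as follows.

\begin{assumption}\label{a-f}
For some $0<\mu\le L$, we have $\mu I\preceq\nabla^2f(w)\preceq LI$ at every $w$.
\end{assumption}
\begin{assumption}\label{a-oracle}
We have $\E_k[g_k]=a_k$ and $\mu I\preceq H_k\preceq LI$, and $H_k$ is sampled independently of $g_k$.
\end{assumption}
\begin{assumption}\label{a-growth}
With $\sigma^2=\E\|g(w^\star)\|^2$, the constant $\xi>0$ satisfies
\begin{align}
\E_k\|g_k\|^2&\le2\xi L\Delta_k+\sigma^2,\label{e-weak}\\
\E_k\|g_k\|^2&\le\xi\|a_k\|^2.\label{e-strong}
\end{align}
\end{assumption}

In \cite{AdaSub}, \eqref{e-strong} is the stated condition on $\xi$, while the proof uses only \eqref{e-weak}. We cover both readings: Theorem~\ref{t-main} uses only \eqref{e-strong}, and Theorem~\ref{t-noise} uses only \eqref{e-weak}.

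Throughout, we take $\eta\le\kappa$, so that $1-\eta/\kappa\ge0$. Given $\eta\le\kappa^{-3}\xi^{-1}$, this costs nothing: \eqref{e-strong} forces $\xi\ge1$ unless $w_0=w^\star$, in which case the iterates never move.

Minimizing the lower bound $f(w_k)+a_k^Ts+\frac\mu2\|s\|^2$ on $f(w_k+s)$ over $s$ gives the Polyak--{\L}ojasiewicz inequality
\begin{equation}\label{e-pl}
\|a_k\|^2\ge2\mu\Delta_k.
\end{equation}
The upper bound $f(w_k)+a_k^Ts+\frac L2\|s\|^2$ at $s=-\eta B_kg_k$, where $\|s\|\le\eta\|g_k\|/\mu$, gives
\begin{equation}\label{e-descent}
\Delta_{k+1}\le\Delta_k-\eta\,a_k^TB_kg_k+\frac{\kappa^2\eta^2}{2L}\|g_k\|^2.
\end{equation}

\begin{theorem}\label{t-main}
Let Assumptions~\ref{a-f}--\ref{a-growth} hold, and let $\eta\in(0,\kappa^{-3}\xi^{-1}]$. Suppose that either
\begin{itemize}
\item[(A)] $B_k$ and $g_k$ are independent given $w_k$, for all $k$, or
\item[(B)] $\xi\le1+2/\kappa$.
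\end{itemize}
Then every iteration of the form \eqref{e-iter} satisfies
\[
\E[\Delta_k]\le(1-\eta/\kappa)^k\Delta_0,
\]
and in particular \eqref{e-claim}.
\end{theorem}
\begin{proof}
It suffices to show that
\begin{equation}\label{e-align}
\E_k[a_k^TB_kg_k]\ge\frac{1+1/\kappa}{2L}\|a_k\|^2.
\end{equation}
Indeed, by \eqref{e-strong} the last term of \eqref{e-descent} has conditional mean at most $\eta\|a_k\|^2/(2\kappa L)$, so \eqref{e-align} and \eqref{e-pl} give the contraction
\[
\E_k[\Delta_{k+1}]\le\Delta_k-\frac{\eta}{2L}\|a_k\|^2\le\Big(1-\frac\eta\kappa\Big)\Delta_k.
\]

Under (A), \eqref{e-align} follows from
\begin{equation}\label{e-indep}
\E_k[a_k^TB_kg_k]=a_k^T\E_k[B_k]\,a_k\ge\|a_k\|^2/L.
\end{equation}

For (B), put $D=LB_k-I$, so that $0\preceq D\preceq(\kappa-1)I$. For any vectors $a$ and $g$,
\begin{align*}
4a^TDg&=(g+a)^TD(g+a)-(g-a)^TD(g-a)\\
&\ge-(\kappa-1)\|g-a\|^2.
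\end{align*}
Hence, however $B_k$ depends on $g_k$,
\begin{equation}\label{e-key}
L\,\E_k[a_k^TB_kg_k]\ge\|a_k\|^2-\frac{\kappa-1}{4}\E_k\|g_k-a_k\|^2.
\end{equation}
Inserting $\E_k\|g_k-a_k\|^2\le(\xi-1)\|a_k\|^2\le2\|a_k\|^2/\kappa$ yields exactly \eqref{e-align}.
\end{proof}

Compared with the argument in \cite{AdaSub}, this proof needs no pseudoinverse, no use of \eqref{e-weak}, and no summation of noise terms. In the independent case, it consists of \eqref{e-indep} and the contraction.

Either hypothesis can be arranged on any problem that satisfies Assumptions~\ref{a-f}--\ref{a-growth}. With fresh samples at each step, the delayed variant of \S\ref{s-variants} satisfies (A), so it obeys \eqref{e-claim} for every $\xi$. For AdaSub itself, averaging $b$ independent copies of $g_k$ turns $\xi$ into $1+(\xi-1)/b$. Thus any fixed batch size $b\ge\kappa(\xi-1)/2$ ensures (B).

The same inequalities handle the general case.

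\begin{theorem}\label{t-noise}
Let Assumptions~\ref{a-f} and \ref{a-oracle} and inequality \eqref{e-weak} hold, and let $0<\eta\le\min(\kappa,\kappa^{-3}\xi^{-1})$. For $k\ge1$, put $v=\max_{j<k}\E\|g_j-a_j\|^2$. Then every iteration of the form \eqref{e-iter} satisfies
\begin{equation}\label{e-general}
\E[\Delta_k]\le\Big(1-\frac\eta\kappa\Big)^k\Delta_0+\frac{\kappa^2\eta}{2\mu}\sigma^2+\frac{\kappa-1}{4\mu}v.
\end{equation}
Under (A), the last term can be omitted, which gives \eqref{e-claim}.
\end{theorem}
\begin{proof}
Let $C$ be the sum of the last two terms of \eqref{e-general}. The derivation of \eqref{e-key} used no growth condition. For $j<k$, substituting \eqref{e-key}, \eqref{e-pl}, and \eqref{e-weak} into \eqref{e-descent} gives
\[
\E[\Delta_{j+1}]\le\Big(1-\frac{2\eta}{\kappa}+\kappa^2\eta^2\xi\Big)\E[\Delta_j]+\frac\eta\kappa C.
\]
Since $\kappa^2\eta^2\xi\le\eta/\kappa$, we get
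\[
\E[\Delta_{j+1}]-C\le(1-\eta/\kappa)(\E[\Delta_j]-C),
\]
and \eqref{e-general} follows by induction. Under (A), use \eqref{e-indep} in place of \eqref{e-key}.
\end{proof}

Under (A), this last recursion is the one in \cite{AdaSub}. Both proofs use (A) only through the inequality $\E_k[a_k^TB_kg_k]\ge\|a_k\|^2/L$, on which the original argument also rests. They therefore recover \eqref{e-claim} wherever that argument is valid.

\section{Counterexamples}\label{s-examples}
With $P_k=V_kM_k^{-1}V_k^T$, the proof in \cite{AdaSub} replaces $\E_k[P_kg_k]$ by $\E_k[P_k]\E_k[g_k]$. Independence of $H_k$ and $g_k$ does not justify this, because $V_k$ depends on $g_k$. Three examples show that the gap cannot be closed.

In each of them, $w=(x,y)\in\reals^2$, and $f=\frac1N\sum_{i=1}^Nf_i$ is quadratic with $w^\star=0$. We take $g_k=\nabla f_i(w_k)$ for a fresh uniform index $i$. We take $H_k=H=\nabla^2f$, which is constant and hence independent of $g_k$. Assumptions~\ref{a-f} and \ref{a-oracle} then hold, with $\mu$ and $L$ the extreme eigenvalues of $H$. For $m=1$, the iteration \eqref{e-adasub} reads
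\begin{equation}\label{e-one}
w_{k+1}=w_k-\eta d_k,\quad d_k=\frac{g_k}{R(g_k)},\quad R(g)=\frac{g^THg}{\|g\|^2},
\end{equation}
with $d_k=0$ if $g_k=0$. The first step of \cite[Alg.~1]{AdaSub} with a single block is given by \eqref{e-one} for \emph{every} $m$, since only one gradient is available.

\subsection{Divergence Under All Three Assumptions}
Let
\[
f_1=\tfrac94(x+y)^2,\quad f_2=\tfrac94(x-y)^2,\quad f_3=-3x^2.
\]
Then $f=\frac12(x^2+3y^2)$ and $H=\diag(1,3)$. The three gradients are
\[
\tfrac92(x+y)(1,1),\quad\tfrac92(x-y)(1,-1),\quad-6x\,(1,0).
\]
Their mean squared norm is $39x^2+27y^2$. This is at most $39\|\nabla f\|^2=39(x^2+9y^2)$, and at most $2\cdot39\,Lf=117(x^2+3y^2)$. Hence Assumption~\ref{a-growth} holds with $\xi=39$ and $\sigma=0$.

The three directions do not depend on $w$, and $R$ takes the values $2$, $2$, and $1$ on them. The first coordinate of $\E_k[d_k]$ is therefore $\frac13(\frac92x_k-6x_k)=-\frac12x_k$. From $w_0=(1,0)$ we obtain $\E[x_k]=(1+\eta/2)^k$, and so
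\[
\E[\Delta_k]\ge\tfrac12(\E[x_k])^2=(1+\eta/2)^{2k}\Delta_0.
\]
This contradicts \eqref{e-claim} for every admissible $\eta$ and every $k\ge1$. The case $k=1$ contradicts it for every $m$.

\subsection{Sharpness of the Growth Threshold}
Let $N\ge9$, $\kappa=5N$, and $f=\frac12(x^2+\kappa y^2)$, and set
\[
f_1=-\tfrac12x^2,\quad f_2=2f-f_1,\quad f_3=\dots=f_N=f.
\]
The gradient error equals $\pm(2x,\kappa y)$ with probability $1/N$ each and vanishes otherwise, so its mean square is at most $\frac8N\|\nabla f\|^2$. Since also $\|\nabla f\|^2\le2Lf$, Assumption~\ref{a-growth} holds with $\sigma=0$ and $\xi=1+8/N=1+40/\kappa$.

At $w_0=(1,1/\kappa)$ we have $a_0=(1,1)$. The component gradients are $(-1,0)$, $(3,2)$, and $N-2$ copies of $(1,1)$. Thus
\begin{align*}
N\,\E[a_0^Td_0]&=-1+\frac{65}{9+4\kappa}+\frac{4(N-2)}{1+\kappa}\\
&<-\frac15+\frac{33}{4\kappa}<0.
\end{align*}
By convexity, $\E[\Delta_1]\ge\Delta_0-\eta\E[a_0^Td_0]>\Delta_0$ for all $\eta>0$. So for arbitrarily large $\kappa$, the constant $2$ in (B) cannot be raised to $40$.

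\subsection{Bias in Least Squares}
The last example has convex components and concerns the reading of Assumption~\ref{a-growth} that keeps only \eqref{e-weak}. It follows the fixed-point reasoning of \cite[\S4]{Orvieto}. Let
\[
f_{1,2}=\tfrac34(x\pm y-1)^2,\qquad f_3=\tfrac32(x+1)^2.
\]
Then $f=x^2+\frac12y^2+1$ and $H=\diag(2,1)$. Each component satisfies $\|\nabla f_i\|^2=6f_i$, so $\E_k\|g_k\|^2=6\Delta_k+6$. This is \eqref{e-weak} with $\xi=3/2$ and $\sigma^2=6$.

Now $R$ takes the values $3/2$, $3/2$, and $2$, and the first coordinate of $\E_k[d_k]$ is
\[
\tfrac23(x_k-1)+\tfrac12(x_k+1)=\tfrac16(7x_k-1).
\]
If $x_0=1/7$, then $\E[x_k]=1/7$ and hence $\E[\Delta_k]\ge1/49$ for all $k$ and $\eta$. The right-hand side of \eqref{e-claim} tends to $12\eta$, which is smaller when $\eta<1/588$. Thus \eqref{e-general} needs a term that does not vanish with $\eta$.

\section{Conclusions and Future Work}
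The AdaSub bound \eqref{e-claim} fails under its original assumptions because the subspace depends on the current gradient. Once the step is written as an SGD step plus a positive semidefinite correction, a single polarization identity controls this dependence. The bound then follows, with its original rate and step sizes, when $\xi\le1+2/\kappa$. It also holds for every $\xi$ if the subspace is delayed by one step.

We have not determined the best constant in (B), which lies between $2$ and $40$. We have also not tested whether the delayed variant retains the practical performance reported for AdaSub.

\end{document}
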